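# Any Reward, Same Diffusion: A Sharp Signal–Diffusion Decomposition for Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution Strategies (ES) can fine-tune large language models, but they move the weights much farther than gradient methods do. The existing explanation splits the displacement into a signal and a random walk. It was derived for a linear Gaussian surrogate of ES on low-rank quadratic landscapes. We prove such a decomposition for the z-scored algorithm itself and for every reward, including discontinuous, noisy and changing ones. With step size $\alpha$ and population size $N$, each run is an exact Gaussian random walk plus a signal of mean speed at most $c_N\alpha$. The constant $c_N<1$ is explicit and optimal in every dimension. Conversely, suitable rewards reproduce every drift that respects this speed limit, up to a dimension-free error. We then find the sharp range of the squared displacement after $T$ steps in dimension $d$. In particular, the law $\alpha^2Td/N$ holds for all rewards if and only if $NT=o(d)$. On well-conditioned quadratics of rank $r$, the on-manifold term of the true algorithm has order $r\min(r,T)$, whereas the surrogate gives $\mathcal O(r)$. Random-walk geometry therefore follows from the update rule and does not require flat directions.

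## 1 Introduction

ES updates a model using only the rewards of randomly perturbed copies (Salimans et al., 2017). With z-scored rewards and about thirty perturbations per step, it is competitive with reinforcement learning methods such as GRPO on models with billions of parameters (Qiu et al., 2025). Its weight changes, however, are large and dense, and they have been linked to forgetting (Abdi et al., 2026).

Hoy, Wang and Pan (2026) explain this geometry by a signal–diffusion decomposition. For a quadratic landscape of rank $r\ll d$, their Proposition 7 gives

$$
\mathbb E\|\theta_T-\theta_0\|^2=\mathcal O(r)+\frac{\alpha^2T(d-r)}{N}. \tag{1}
$$

The result concerns an Ornstein–Uhlenbeck surrogate, in which the reward standard deviation is frozen and the update noise is assumed independent, Gaussian and isotropic. It also relies on $d-r$ exactly flat directions. In the real algorithm, the weights of the update depend nonlinearly on the perturbations they multiply, and a real reward may depend on every parameter. Does the decomposition survive, and how far can a reward push ES away from a random walk?

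We answer both questions with sharp constants. The starting point is that z-scoring lets the reward do only one thing: choose a unit vector to which a fresh Gaussian matrix is applied. We couple the outcome of any such choice to a Gaussian vector, and we do so consistently along the whole run.

We contribute:

1. A signal–diffusion decomposition of the true ES trajectory for every reward, with the optimal bound on the signal and a converse (Props. 1 and 2).
2. The sharp range of the displacement over all rewards, and the exact condition for the random-walk law (Prop. 3).
3. An identification of the signal on smooth landscapes. On quadratics, this gives the surrogate's decomposition for the true algorithm with an explicit remainder, and the correct order of the on-manifold term (Props. 4–6).

## 2 Related Work

**Geometry of ES for LLMs.** The closest work is Hoy et al. (2026), who proposed the decomposition and measured its predictions. Ba et al. (2026) use it to interpret further drift measurements. Dailey et al. (2026) independently derive the one-step moments on linear and quadratic landscapes, replacing sample reward statistics by their expectations. They also study concentration of the update norm. Kaya and Hashemi (2026) show that standardization biases the mean update of low-rank ES by $\mathcal O(1/N)$. We know of no earlier decomposition of the full trajectory for general rewards.

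**Classical ES theory.** Beyer (2001) derives mean-value dynamics on the sphere, including a residual distance proportional to the dimension at fixed mutation strength. Our lower envelope solves an equation of the same type, and we prove that it bounds every reward. Akimoto, Auger and Hansen (2020) give rigorous one-step progress estimates for rank-based weights on convex quadratics.

**Gaussian comparison.** Our one-step coupling builds on the comparison method of Slepian (1962) and Gordon (1985), including Gordon's use of an auxiliary scalar Gaussian. We combine it with Strassen's (1965) theorem; van Handel (2025) makes a related passage from comparison to coupling for the convex order. Schechtman (2006) controls norms of Gaussian images uniformly, up to a constant times the Gaussian width. Montanari and Zhou (2022) find the asymptotic Wasserstein radius of the empirical distribution of one data-dependent Gaussian projection. These results treat a single matrix. We need a non-asymptotic coupling of whole vectors that can be iterated adaptively.

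## 3 Methodology

### 3.1 Evolution strategies

Fix $\theta_0\in\mathbb R^d$, $N\ge2$ and $\alpha,\sigma>0$. At step $t$, ES draws a standard Gaussian matrix $E_t=(\epsilon_{t,1},\dots,\epsilon_{t,N})\in\mathbb R^{d\times N}$ and observes rewards $\mathbf R_t\in\mathbb R^N$. Let $Z_{t,i}$ be their z-scores, computed from the sample mean and the sample variance with denominator $N$. With $\Pi=I_N-\mathbf 1\mathbf 1^\top/N$, the update is

$$
\theta_{t+1}=\theta_t+\frac\alpha N\sum_{i=1}^N Z_{t,i}\epsilon_{t,i}=\theta_t+hE_tw_t,
\qquad h:=\frac{\alpha}{\sqrt N},\quad w_t:=\frac{\Pi\mathbf R_t}{\|\Pi\mathbf R_t\|}. \tag{2}
$$

If all $N$ rewards coincide, the z-scores are undefined. We then take $w_t$ to be a fixed unit vector orthogonal to $\mathbf 1$.

### 3.2 Reward models

Let $\mathcal F_t$ be generated by $(E_j,\mathbf R_j)_{j<t}$. A **reward process** is any sequence $(\mathbf R_t)$ for which $E_t$ is independent of $\mathcal F_t$ at every step. This allows binary scores, minibatches, task switches and adversaries who see the current perturbations.

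The process is **supported on a subspace** $V$ if $P_{V^\perp}E_t$ is independent of $(\mathcal F_t,P_VE_t,\mathbf R_t)$ for all $t$. Here $P_V$ denotes orthogonal projection onto $V$.

A **landscape** is the special case $R_{t,i}=R(\theta_t+\sigma\epsilon_{t,i})+\sigma_\xi\xi_{t,i}$, with a fixed function $R$, independent standard normal $\xi_{t,i}$, and $\sigma_\xi\ge0$.

### 3.3 Two constants

Write $\chi_{N-1}$ for the law of the norm of a standard Gaussian vector in $\mathbb R^{N-1}$. Its mean $\kappa$ and the normalized mean $c_N$ are

$$
\kappa:=\sqrt2\,\frac{\Gamma(N/2)}{\Gamma((N-1)/2)},\qquad c_N:=\frac{\kappa}{\sqrt N}<1.
$$

For $N=30$, $\kappa\approx5.339$ and $c_N\approx0.975$.

## 4 Theoretical Interpretation

This section describes the results. Appendix A states them formally, and Appendix C proves them.

**Signal–diffusion decomposition.** For every reward process, the displacement can be written as

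$$
\theta_T-\theta_0=\underbrace{\sum_{t<T}s_t}_{\text{signal}}+\underbrace{\sum_{t<T}\eta_t}_{\text{diffusion}},
\qquad \eta_t\overset{\text{iid}}\sim\mathcal N\Big(0,\frac{\alpha^2}{N}I_d\Big),\qquad \mathbb E\|s_t\|\le c_N\alpha \tag{3}
$$

(Prop. 1). The signal has Gaussian tails with no dependence on $d$. It lies in the task-relevant subspace whenever there is one. Linear rewards attain the constant $c_N$.

**Which signals are possible.** The speed limit is essentially the only constraint. Call a Gaussian walk *steered* if, before each step, a controller may add a vector of length at most $c_N\alpha$. Every ES run stays within $\alpha(1+8\sqrt{T/N})$ of a steered walk in root mean square. Every steered walk stays within the same distance of an ES run (Prop. 2).

**When diffusion dominates.** Put $\tau=\kappa^2T/d$, which is approximately $NT/d$. Define $y_+\ge0$ and $y_-\in[0,\frac12)$ by

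$$
\pm y_\pm-\tfrac12\log(1\pm2y_\pm)=\tau,\qquad\text{and set}\qquad \rho_\pm(\tau):=\frac{y_\pm(\tau)^2}{\tau}. \tag{4}
$$

Up to explicit lower-order terms, every reward process satisfies

$$
\rho_-(\tau)\le\frac{\|\theta_T-\theta_0\|^2}{\alpha^2Td/N}\le\rho_+(\tau) \tag{5}
$$

with high probability (Prop. 3). For small $\tau$, $\rho_\pm(\tau)=1\pm\frac43\sqrt\tau+\mathcal O(\tau)$. Two fixed quadratic landscapes attain the two ends in the high-dimensional limit, for every $\tau$. Thus the number of reward evaluations per parameter decides whether the random-walk law is universal.

**Curved landscapes.** On a smooth landscape, the mean signal is a gradient step on the smoothed reward, up to a dimension-free error (Prop. 4). Its learning rate is $c_N\alpha\sigma/\sigma_R(\theta_t)$, where $\sigma_R(\theta_t)$ is the standard deviation of a single reward. On quadratics, the true trajectory therefore has the same form as the surrogate of Hoy et al., with this state-dependent rate and a controlled remainder (Prop. 5).

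The dependence on the state changes two conclusions. For well-conditioned curvature of large rank $r$, Eq. (1) becomes

$$
\mathbb E\|\theta_T-\theta_0\|^2=\Theta\big(r\min(r,T)\big)+\frac{\alpha^2T(d-r)}{N}. \tag{6}
$$

Also, the on-manifold second moment stays bounded for every step size, so the surrogate's instability threshold disappears (Prop. 6).

**Geometric consequences.** For $1\ll T\ll d/N$, the cosine between the ES displacement and any direction chosen independently of the run is at most about $\sqrt{NT/d}$. Singular values of the weight changes and Lipschitz held-out scores are also controlled by their values under Gaussian noise (Remarks 2 and 5).

### 4.1 Comparison with published measurements

The table evaluates our bounds for the runs of Hoy et al. (2026), which use $N=30$. Nothing is fitted.

| Model | $d$ | $\rho_\pm$ at $T=500$ | Reported slope ratio | Cosine ceiling at $T=100$ | Reported ES–GRPO cosine |
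|---|---|---|---|---|---|
| Qwen3-4B | $4.02\times10^9$ | $1\pm0.0025$ | $0.964$ | $8.4\times10^{-4}$ | $1.0\times10^{-4}$ |
| Llama-3.2-3B | $3.21\times10^9$ | $1\pm0.0028$ | $1.024$ | $9.4\times10^{-4}$ | $0.8\times10^{-4}$ |

Linear growth and near-orthogonality would have appeared under any reward, so they are not evidence of a flat landscape.

Hoy et al. associate the remaining slope deviations of $-3.6\%$ and $+2.4\%$ with curvature and gradient drift. Our bound excludes this explanation. Except with probability $10^{-9}$, no reward changes the fitted slope by more than $0.7\%$ (App. B). The deviations must come from a departure from (2) in the runs or in their measurement. Rounding and dependent perturbations are candidates, which we have not tested.

## 5 Discussion

Z-scored ES behaves as a Gaussian random walk that the reward can steer at a bounded speed. The signal is at most about $\alpha T$, while the diffusion has size $\alpha\sqrt{Td/N}$. Until $NT$ is comparable to $d$, no change to the reward can remove a fixed fraction of the drift. This includes adding a KL penalty or a distance penalty before z-scoring. Reducing the drift requires changing $\alpha$, $N$, $T$ or the update rule.

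The results assume Gaussian perturbations and exact arithmetic. The decomposition is an existence statement and does not give a procedure for extracting the signal from a checkpoint. The converse in Prop. 2 uses rewards that change between steps; the sharpness statements in Props. 1 and 3 use fixed landscapes.

---

## A Theoretical Results

### A.1 ES decomposes into signal and diffusion for every reward

**Proposition 1 (Universal decomposition).** Let $d\ge1$ and $N\ge2$, and consider any reward process. On an enlarged probability space there are a filtration $\mathcal G_t\supseteq\mathcal F_t$ and $\mathcal G_{t+1}$-measurable variables $\eta_t,\chi_t,z_t$ with the following properties.

1. $\eta_t\sim\mathcal N(0,h^2I_d)$, $\chi_t$ has law $\chi_{N-1}$, and $\eta_t,\chi_t,\mathcal G_t$ are mutually independent.
2. $z_t\sim\mathcal N(0,1)$ is independent of $(\mathcal G_t,E_t,\mathbf R_t)$. The conditional law of $(E_t,\mathbf R_t)$ given $\mathcal G_t$ equals its conditional law given $\mathcal F_t$.
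3. Almost surely, $s_t:=\theta_{t+1}-\theta_t-\eta_t$ satisfies $\|s_t\|\le h(\chi_t-z_t)$.

Consequently $\mathbb E[\|s_t\|\mid\mathcal G_t]\le c_N\alpha$. For each $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\sum_{t<T}\|s_t\|\le c_N\alpha T+\alpha\sqrt{8T\log(1/\delta)/N}. \tag{7}
$$

If the process is supported on $V$, one can take $s_t\in V$.

The constant is optimal for all $d,N,T$. With $W_1$ the Wasserstein-1 distance,

$$
\max_{\text{reward processes}}W_1\Big(\operatorname{Law}(\theta_T),\ \mathcal N\big(\theta_0,\tfrac{\alpha^2T}{N}I_d\big)\Big)=c_N\alpha T. \tag{8}
$$

Proof in C.3.

**Remark 1 (Dependence).** The signal is in general correlated with the diffusion, and $z_t$ depends on $(\eta_t,\chi_t)$. In particular $z_t\le\chi_t$ almost surely.

**Remark 2 (Held-out scores and spectra).** By (8), the expectation of an $L$-Lipschitz score after ES differs by at most $Lc_N\alpha T$ from its expectation under the matching Gaussian noise. Mirsky's (1960) inequality bounds the $\ell_2$ distance between the singular value lists of two matrices by their Frobenius distance. Hence (7) also bounds the $\ell_2$ distance between the singular values of all weight changes, taken together, and those of independent Gaussian matrices.

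### A.2 ES runs and steered random walks are equivalent

A **steered walk** on a filtration $(\mathcal G_t)$ is a process $\vartheta_0=\theta_0$, $\vartheta_{t+1}=\vartheta_t+b_t+\eta_t$. The control $b_t$ is $\mathcal G_t$-measurable with $\|b_t\|\le c_N\alpha$. The noise $\eta_t\sim\mathcal N(0,h^2I_d)$ is $\mathcal G_{t+1}$-measurable and independent of $\mathcal G_t$.

**Proposition 2 (Characterization of ES trajectories).** Every ES run can be coupled with a steered walk so that, for all $T$,

$$
\Big(\mathbb E\max_{t\le T}\|\theta_t-\vartheta_t\|^2\Big)^{1/2}\le\alpha\big(1+8\sqrt{T/N}\big). \tag{9}
$$

Conversely, every steered walk can be coupled with an ES run satisfying (9). The reward of that run at step $t$ is a noiseless linear function chosen before $E_t$ is drawn. Proof in C.4.

**Remark 3 (Worst cases are control problems).** Take any function of the path that is 1-Lipschitz for the maximum distance. Its supremal expectation over rewards equals its supremal expectation over steered walks, up to the right side of (9).

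### A.3 The sharp range of the displacement

For $d\ge2$, define

$$
\Phi_\pm(t):=\frac{d\pm1}{\kappa}\,y_\pm\Big(\frac{\kappa^2t}{d\pm1}\Big),\qquad\text{so that}\qquad \Phi_\pm(t)^2=(d\pm1)\,t\,\rho_\pm\Big(\frac{\kappa^2t}{d\pm1}\Big).
$$

**Proposition 3 (Sharp random-walk law).** Let $x_t:=\|\theta_t-\theta_0\|/h$.

(a) For every reward process and every $T$,
$$
\Phi_-(T)-\kappa\le\mathbb Ex_T\le(\mathbb Ex_T^2)^{1/2}\le\Phi_+(T)+\kappa.
$$

(b) For every reward process, with probability at least $1-\delta$, all $t\le T$ satisfy
$$
\Phi_-(t)-\kappa-\sqrt{2T\log(2T/\delta)}\le x_t\le\Phi_+(t)+\kappa+\sqrt{2T\log(2T/\delta)}.
$$

(c) Fix $N,\alpha,\sigma$, and let $d\to\infty$ with $\kappa^2T/d\to\tau\in(0,\infty)$. On the noiseless landscape $R(\theta)=\pm\frac12\|\theta-\theta_0\|^2$, we have $x_T^2/(Td)\to\rho_\pm(\tau)$ in probability and in mean.

(d) Along any sequence $(d,N,T)$ with $d\to\infty$, the law $\mathbb E\|\theta_T-\theta_0\|^2=(1+o(1))\alpha^2Td/N$ holds uniformly over reward processes if and only if $NT/d\to0$.

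Proof in C.5 and C.6.

**Remark 4 (Subspaces and a cruder bound).** The projection of an ES run onto a fixed subspace is again an ES run under some reward process. Parts (a) and (b) therefore apply to each parameter tensor, with its own dimension in place of $d$. The extreme singular values of $(E_0,\dots,E_{T-1})$ already give a relative error of about $2\sqrt{NT/d}$ for the squared displacement. That argument misses the constant $4/3$ and gives no lower bound once $NT\ge d$.

**Remark 5 (Cosine similarity).** Let $u$ be a unit vector independent of the run, and let $T\to\infty$ with $\tau=\kappa^2T/d\to0$. By (7), $|\langle u,\theta_T-\theta_0\rangle|\le h(\kappa T+\mathcal O_P(\sqrt T))$. By (b), $x_T=(1+o_P(1))\sqrt{Td}$. Hence
$$
|\cos\angle(u,\theta_T-\theta_0)|\le(1+o_P(1))\sqrt\tau.
$$
The reward $u^\top\theta$ attains this bound, by (13) below.

### A.4 The signal on a smooth landscape

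For $\epsilon\sim\mathcal N(0,I_d)$, put $R_\sigma(\theta):=\mathbb ER(\theta+\sigma\epsilon)$ and $\sigma_R(\theta)^2:=\operatorname{Var}R(\theta+\sigma\epsilon)+\sigma_\xi^2$.

**Proposition 4 (Mean signal at finite population size).** Let $N\ge4$, and consider a landscape whose gradient is $L$-Lipschitz. Whenever $\sigma_R(\theta_t)>0$,

$$
\Big\|\mathbb E[s_t\mid\mathcal G_t]-\frac{c_N\alpha\sigma}{\sigma_R(\theta_t)}\nabla R_\sigma(\theta_t)\Big\|\le\frac{5\alpha\sigma^2L}{\sigma_R(\theta_t)}.
$$

Proof in C.7.

### A.5 The true dynamics on a quadratic landscape

Let $R(\theta)=-\frac12\theta^\top Q\theta$, where $Q\succeq0$ has rank $r\ge1$ and stable rank $r_s:=\|Q\|_F^2/\|Q\|_{\rm op}^2$. Let $P$ project onto the column space of $Q$. Here

$$
\sigma_R(\theta)^2=\sigma^2\|Q\theta\|^2+\nu^2,\qquad \nu^2:=\tfrac{\sigma^4}2\operatorname{Tr}Q^2+\sigma_\xi^2. \tag{10}
$$

**Proposition 5 (Gradient-descent form of the decomposition).** Let $N\ge4$ and $\alpha\le\sigma/\sqrt2$. Put
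$$
H_t:=I-\frac{c_N\alpha\sigma}{\sigma_R(\theta_t)}Q,\qquad H_{T:j}:=H_{T-1}\cdots H_j,\qquad H_{T:T}:=I.
$$
Then, with independent $\eta_t\sim\mathcal N(0,h^2I_d)$,

$$
\theta_T-\theta_0=(H_{T:0}-I)\theta_0+\sum_{t<T}H_{T:t+1}\eta_t+e_T,
$$

where $Pe_T=e_T$ and $(\mathbb E\|e_T\|^2)^{1/2}\le4\alpha\sqrt T+8\alpha T/\sqrt{r_s}$. Proof in C.8.

**Proposition 6 (Order of the on-manifold term).** Fix any $N\ge2$, $\alpha,\sigma>0$, $\sigma_\xi,C_0\ge0$ and $0<\lambda_-\le\lambda_+$. Suppose the nonzero eigenvalues of $Q$ lie in $[\lambda_-,\lambda_+]$ and $\|P\theta_0\|^2\le C_0r$. There are $c,C,r_0>0$, depending only on the fixed parameters, such that for all $T\ge1$ and $d\ge r\ge r_0$,

$$
c\,r\min(r,T)\le\mathbb E\|\theta_T-\theta_0\|^2-\frac{\alpha^2T(d-r)}N\le C\,r\min(r,T).
$$

The upper bound holds for all $r\ge1$. Proof in C.9.

**Remark 6 (Relation to the surrogate).** Proposition 5 covers the usual choice $\alpha=\sigma/2$, and is informative when $r_s$ is large. Under the assumptions of both propositions with $T\le r$, the remainder is smaller than the on-manifold displacement by a factor $\mathcal O(r^{-1/2})$ in root mean square. The surrogate gives $\mathcal O(r)$ because it treats $\sigma_R$ as a constant, while (10) grows with both the rank and the displacement.

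## B Detailed Validation of Theoretical Predictions

Take $N=30$, $T=500$, $d\ge3.2\times10^9$ and $\delta=10^{-9}$. Then $\kappa+\sqrt{2T\log(2T/\delta)}<172$. Proposition 3(b) and the bounds (14) below give, for all $1\le t\le500$,

$$
\Big|\frac{x_t}{\sqrt{td}}-1\Big|\le6.4\times10^{-5}\sqrt t+\frac{3.1\times10^{-3}}{\sqrt t}\le3.2\times10^{-3}.
$$

Every ratio $x_t^2/(td)$ thus lies in $[0.993,1.007]$. The least-squares slope through the origin, divided by the predicted slope, is a weighted average of these ratios. It lies in the same interval, which contains neither $0.964$ nor $1.024$.

## C Detailed Derivations of Theoretical Results

### C.1 Setup and standard tools

We work in units of $h$. Put $X_t:=(\theta_t-\theta_0)/h$ and $g_t:=\eta_t/h$, so that $X_{t+1}=X_t+E_tw_t$. Write $\mathbb E_t$ for $\mathbb E[\,\cdot\mid\mathcal G_t]$. Besides the maximal inequalities of Doob and Ville and basic Itô calculus, we use four facts.

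**(F1) Concentration** (Boucheron et al., 2013, Theorems 3.20 and 5.5). If $f$ is a 1-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le1$ and $\mathbb Ee^{\beta(f-\mathbb Ef)}\le e^{\beta^2/2}$ for all real $\beta$. In particular $N-2\le\kappa^2\le N-1$.

**(F2) Interpolation** (Vershynin, 2018, §7.2). Let $A,B$ be independent centered Gaussian vectors, and let $\Psi$ be smooth with bounded derivatives. Then
$$
\mathbb E\Psi(B)-\mathbb E\Psi(A)=\frac12\int_0^1\mathbb E\big\langle\operatorname{Cov}B-\operatorname{Cov}A,\ \nabla^2\Psi(\sqrt{1-u}\,A+\sqrt u\,B)\big\rangle\,du.
$$

**(F3) Strassen's theorem** (Strassen, 1965; Kamae et al., 1977, Theorem 1). Let $\preceq$ be a closed partial order on a Polish space. Suppose two probability measures satisfy $\mu(\mathcal U)\le\mu'(\mathcal U)$ for all closed increasing sets $\mathcal U$. Then they have a coupling $(p,p')$ with $p\preceq p'$ almost surely.

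**(F4) Transfer** (Kallenberg, 2002, Theorem 6.10). Let $(p,p')$ be a pair of random elements of Polish spaces. If $\tilde p$ has the law of $p$ and $\zeta$ is an independent uniform variable, then $(\tilde p,f(\tilde p,\zeta))$ has the law of $(p,p')$ for some measurable $f$.

### C.2 Coupling one step

**Lemma 1.** Let $\mathcal W$ be a nonempty compact set of unit vectors in $\mathbb R^N$. Let $\Xi$ be a random vector, $E$ a standard Gaussian $d\times N$ matrix independent of $\Xi$, and $w$ any random element of $\mathcal W$. Let $z\sim\mathcal N(0,1)$ and a uniform variable $\zeta$ be independent of each other and of $(\Xi,E,w)$.

There is a measurable function $(g,\chi)$ of $(\Xi,Ew,z,\zeta)$ such that:

- $g,\chi,\Xi$ are mutually independent;
- $g\sim\mathcal N(0,I_d)$, and $\chi$ has the law of $\max_{v\in\mathcal W}\langle\gamma,v\rangle$ for $\gamma\sim\mathcal N(0,I_N)$;
- $\|Ew-g\|\le\chi-z$ almost surely.

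*Proof.* Order $\mathbb R^d\times\mathbb R$ by
$$
(x,a)\preceq(x',a')\iff\|x'-x\|\le a'-a.
$$
This partial order is closed and translation invariant. Let $g'\in\mathbb R^d$ and $\gamma\in\mathbb R^N$ be standard Gaussian, independent of each other and of everything else. Put $\chi'=\max_{v\in\mathcal W}\langle\gamma,v\rangle$. We first show that every closed increasing set $\mathcal U$ satisfies

$$
\mathbb P\big((Ew,z)\in\mathcal U\big)\le\mathbb P\big((g',\chi')\in\mathcal U\big). \tag{11}
$$

*Finitely many weight vectors.* Fix $v_1,\dots,v_m\in\mathcal W$, and define
$$
A_j=(Ev_j,\ z),\qquad B_j=(g',\ \langle\gamma,v_j\rangle).
$$
With $c_{jk}=\langle v_j,v_k\rangle\le1$,
$$
\mathbb EB_jB_k^\top-\mathbb EA_jA_k^\top=(1-c_{jk})\begin{pmatrix}I_d&0\\0&-1\end{pmatrix}.
$$
This vanishes for $j=k$.

Let $F:\mathbb R^{d+1}\to[0,1]$ be increasing and smooth, with bounded derivatives. Its derivative along $(v,1)$ is nonnegative whenever $\|v\|\le1$, so $\|\nabla_xF\|\le\partial_aF$. Apply (F2) to $\Psi(p_1,\dots,p_m)=\prod_j(1-F(p_j))$. Writing $F_j$ for $F$ at the $j$th interpolated point, the integrand is

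$$
\sum_{j\ne k}(1-c_{jk})\big(\langle\nabla_xF_j,\nabla_xF_k\rangle-\partial_aF_j\,\partial_aF_k\big)\prod_{l\ne j,k}(1-F_l).
$$

Every term is nonpositive by Cauchy–Schwarz. Hence $\mathbb E\Psi(B)\le\mathbb E\Psi(A)$.

Now let $\mathcal U$ be nonempty, closed and increasing. The function $(1-\operatorname{dist}(\cdot,\mathcal U)/\varepsilon)_+$ is increasing by translation invariance, and so are its mollifications. Remove the mollification and then let $\varepsilon\to0$. By dominated convergence, the inequality holds for $F=\mathbf 1_{\mathcal U}$. Since $B_j\preceq(g',\chi')$ for all $j$,

$$
\mathbb P(\exists j:A_j\in\mathcal U)\le\mathbb P(\exists j:B_j\in\mathcal U)\le\mathbb P\big((g',\chi')\in\mathcal U\big).
$$

This proves (11) when $w$ takes finitely many values.

*General weights.* Round $w$ to finer and finer finite nets of $\mathcal W$, obtaining $w^{(n)}\to w$. The closed $\varepsilon$-neighborhood $\mathcal U^\varepsilon$ is increasing. By Fatou's lemma,
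$$
\mathbb P\big((Ew,z)\in\mathcal U\big)\le\liminf_n\mathbb P\big((Ew^{(n)},z)\in\mathcal U^\varepsilon\big)\le\mathbb P\big((g',\chi')\in\mathcal U^\varepsilon\big).
$$
Letting $\varepsilon\to0$ proves (11).

*The coupling.* The hypotheses on $(E,w,z)$ also hold conditionally on $\Xi$, so (11) does too. Extend the order to triples by requiring the $\Xi$-coordinates to be equal. Sections of a closed increasing set of triples are closed and increasing. Integrating (11) over $\Xi$ therefore verifies the hypothesis of (F3) for the laws of $(\Xi,Ew,z)$ and $(\Xi,g',\chi')$. In the resulting coupling the first coordinates agree. By (F4), it can be realized as a function of $(\Xi,Ew,z,\zeta)$. ∎

### C.3 Coupling the whole run

*Proof of Proposition 1.* Adjoin standard normal variables $z_t$ and uniform variables $\zeta_t$, independent of one another and of the run. Let $\Xi_t=(E_j,\mathbf R_j,z_j,\zeta_j)_{j<t}$, and let $\mathcal G_t$ be generated by $\Xi_t$. Property 2 holds, and $E_t$ is independent of $\Xi_t$.

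Apply Lemma 1 to $(\Xi_t,E_t,w_t,z_t,\zeta_t)$, with $\mathcal W$ the set of unit vectors orthogonal to $\mathbf 1$. Here $\max_{v\in\mathcal W}\langle\gamma,v\rangle=\|\Pi\gamma\|$ has law $\chi_{N-1}$. Call the output $(g_t,\chi_t)$ and set $\eta_t=hg_t$. Properties 1 and 3 follow.

*Size of the signal.* Put $\ell_t:=\chi_t-z_t\ge0$. By (F1) and the triangle inequality in $L^2$,

$$
\mathbb E_t\ell_t=\kappa,\qquad\mathbb E_t(\ell_t-\kappa)^2\le4. \tag{12}
$$

The first identity gives $\mathbb E_t\|s_t\|\le h\kappa=c_N\alpha$. Each of the sequences $(\chi_t)$ and $(z_t)$ is i.i.d. By Cauchy–Schwarz and (F1),
$$
\mathbb Ee^{\beta\sum_{t<T}(\ell_t-\kappa)}\le\Big(\mathbb Ee^{2\beta\sum_{t<T}(\chi_t-\kappa)}\ \mathbb Ee^{-2\beta\sum_{t<T}z_t}\Big)^{1/2}\le e^{2\beta^2T}.
$$
Chernoff's bound gives (7).

*Supported rewards.* Apply Lemma 1 to $P_VE_t$ instead, obtaining $g_t^V\in V$ and $\chi_t$. Conditionally on $(\Xi_t,P_VE_t,\mathbf R_t,z_t,\zeta_t)$, the vector $P_{V^\perp}E_tw_t$ is standard Gaussian on $V^\perp$. Therefore $g_t=g_t^V+P_{V^\perp}E_tw_t$ has the required properties, and $s_t\in V$.

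*Optimality.* The coupling gives the upper bound in (8). For the noiseless reward $u^\top\theta$ with $\|u\|=1$, we have $w_t=\Pi E_t^\top u/\|\Pi E_t^\top u\|$. The steps are then i.i.d., with

$$
\langle u,E_tw_t\rangle=\|\Pi E_t^\top u\|\sim\chi_{N-1},\qquad P_{u^\perp}E_tw_t\sim\mathcal N(0,P_{u^\perp}). \tag{13}
$$

So the 1-Lipschitz function $\theta\mapsto\langle u,\theta-\theta_0\rangle$ has mean $h\kappa T$ under ES and mean zero under the Gaussian law. ∎

### C.4 Equivalence with steered walks

*Proof of Proposition 2.* In units of $h$, a steered walk is $Y_{t+1}=Y_t+b_t+g_t$ with $\|b_t\|\le\kappa$. It suffices to bound the $L^2$ norm of $\max_{t\le T}\|X_t-Y_t\|$ by $\kappa+8\sqrt T$.

*From ES to a steered walk.* Use the $g_t$ of Proposition 1. Let $q_t=X_t-Y_t$, and let $b_t$ be the projection of $q_t$ onto the ball of radius $\kappa$. Then
$$
\|q_{t+1}\|\le(\|q_t\|-\kappa)_++\ell_t.
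$$
Thus $p_t=(\|q_t\|-\kappa)_+$ satisfies the queueing inequality $p_{t+1}\le(p_t+\ell_t-\kappa)_+$ (Lindley, 1952), with $p_0=0$. Let $M_t=\sum_{j<t}(\ell_j-\kappa)$. By induction,
$$
p_t\le\max_{j\le t}(M_t-M_j)\le2\max_{j\le t}|M_j|.
$$
By (12), $M$ is a martingale with $\mathbb EM_T^2\le4T$. Doob's inequality bounds the $L^2$ norm of $\max_{t\le T}p_t$ by $8\sqrt T$. Finally, $\|q_t\|\le\kappa+p_t$.

*From a steered walk to ES.* Now define $q_0=0$ and $q_{t+1}=q_t+b_t-\kappa u_t$. Here $u_t$ is the unit vector along $q_t+b_t$, or a fixed unit vector if that sum is zero. Then $u_t$ is $\mathcal G_t$-measurable. Also $\|q_t\|\le\kappa$ by induction, because $\|q_t+b_t\|\le2\kappa$.

Adjoin independent standard Gaussian matrices $E_t'$, and add $E'_0,\dots,E'_{t-1}$ to $\mathcal G_t$. Define
$$
\chi_t=\|\Pi E_t'^\top u_t\|,\qquad w_t=\frac{\Pi E_t'^\top u_t}{\chi_t},\qquad E_t=E_t'+P_{u_t^\perp}(g_t-E_t'w_t)w_t^\top.
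$$
We have $u_t^\top E_t=u_t^\top E_t'$. Given $\mathcal G_t$ and this row, $w_t$ is fixed, and
$$
P_{u_t^\perp}E_t=P_{u_t^\perp}E_t'(I-w_tw_t^\top)+P_{u_t^\perp}g_tw_t^\top
$$
has independent standard Gaussian columns in $u_t^\perp$. Hence $E_t$ is standard Gaussian and independent of $\mathcal G_t$.

Run ES with perturbations $E_t$ and reward $\theta\mapsto u_t^\top\theta$. Its weight vector is $w_t$, and its step is $E_tw_t=\chi_tu_t+P_{u_t^\perp}g_t$. Summing,
$$
X_t-Y_t=-q_t+\sum_{j<t}\big(\chi_j-\kappa-\langle u_j,g_j\rangle\big)u_j.
$$
The sum is a martingale whose increments have second moment at most 2. Doob's inequality gives the bound $\kappa+2\sqrt{2T}$. ∎

### C.5 Displacement bounds for every reward

The left side of (4) increases from $0$ to $\infty$ on the stated ranges, so $y_\pm$ are well defined and increasing. Differentiating gives $(y_\pm^2)'=1\pm2y_\pm$. It follows that $y_-\le\sqrt\tau\le y_+$. Then $y_+'\le1/(2\sqrt\tau)+1$, so $y_+\le\sqrt\tau+\tau$. Integrating once more,

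$$
1-\tfrac43\sqrt\tau\le\rho_-(\tau)\le1\le\rho_+(\tau)\le1+\tfrac43\sqrt\tau+\tau. \tag{14}
$$

The Taylor expansion $\tau=y_\pm^2\mp\frac43y_\pm^3+\mathcal O(y_\pm^4)$ gives $\rho_\pm=1\pm\frac43\sqrt\tau+\mathcal O(\tau)$.

*Proof of Proposition 3(a), (b).* Define
$$
\psi_\pm(x)=\sqrt{(x_+)^2+d\pm1}\pm\kappa,\qquad\bar x_t^\pm=\Phi_\pm(t)\pm\kappa.
$$
Both maps $\psi_\pm$ are nondecreasing, convex and 1-Lipschitz on $\mathbb R$.

*Deterministic comparison.* We claim that

$$
\psi_+(\bar x_t^+)\le\bar x_{t+1}^+,\qquad\psi_-(\bar x_t^-)\ge\bar x_{t+1}^-. \tag{15}
$$

The functions $\Phi_\pm$ satisfy $(\Phi_\pm^2)'=d\pm1\pm2\kappa\Phi_\pm$. In particular $\Phi_+'\ge\kappa$, and integrating over $[t,t+1]$ gives
$$
\Phi_+(t+1)^2\ge(\Phi_+(t)+\kappa)^2+d+1.
$$
Since $\Phi_-$ is nonnegative and increasing,
$$
\Phi_-(t+1)^2\le\Phi_-(t)^2-2\kappa\Phi_-(t)+d-1\le\big((\Phi_-(t)-\kappa)_+\big)^2+d-1.
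$$
These are the two inequalities in (15).

*One step.* Put $n_t=\|X_t+g_t\|$. Proposition 1 gives, for both signs,

$$
\pm x_{t+1}+z_t\le\pm n_t+\chi_t. \tag{16}
$$

Given $\mathcal G_t$, the two terms on the left are independent, and so are the two terms on the right. Also $\mathbb E_tn_t^2=x_t^2+d$, so (F1) gives
$$
\sqrt{x_t^2+d-1}\le\mathbb E_tn_t\le\sqrt{x_t^2+d}.
$$

*Moments.* The lower sign in (16) and Jensen's inequality give $\mathbb Ex_{t+1}\ge\psi_-(\mathbb Ex_t)$. For the upper sign, condition on $x_{t+1}$ to obtain $x_{t+1}\le\mathbb E[n_t+\chi_t\mid x_{t+1}]$. With $m_t=(\mathbb Ex_t^2)^{1/2}$, this yields
$$
m_{t+1}^2\le\mathbb E(n_t+\chi_t)^2\le m_t^2+d+2\kappa\sqrt{m_t^2+d}+\kappa^2+1\le\psi_+(m_t)^2.
$$
Part (a) follows from (15) by induction.

*Tails.* Let $\Delta_t^\pm=\pm(x_{t+1}-\psi_\pm(x_t))$. For $\beta\ge0$, exponentiate (16) and factor both sides using independence. By (F1),
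$$
e^{\beta^2/2}\,\mathbb E_te^{\beta\Delta_t^\pm}\le e^{\beta^2/2}\,e^{\beta^2/2}.
$$
So $\mathbb E_te^{\beta\Delta_t^\pm}\le e^{\beta^2/2}$. For each sign and starting time $j<T$, Ville's inequality gives
$$
\mathbb P\Big(\max_{j<t\le T}\sum_{i=j}^{t-1}\Delta_i^\pm>u\Big)\le e^{-u^2/(2T)}.
$$
Take $u=\sqrt{2T\log(2T/\delta)}$. With probability at least $1-\delta$, all these sums are at most $u$.

Let $e_t^\pm=\pm(x_t-\bar x_t^\pm)$, so $e_0^\pm\le0$. By (15) and the monotonicity and Lipschitz property of $\psi_\pm$,
$$
e_{t+1}^\pm\le(e_t^\pm)_++\Delta_t^\pm.
$$
By induction, $e_t^\pm\le\max_{j<t}\sum_{i=j}^{t-1}\Delta_i^\pm\le u$ for $1\le t\le T$. This is (b). ∎

### C.6 Landscapes that attain the bounds

**Lemma 2.** Consider a quadratic landscape with Hessian $-Q$, where $Q$ is any symmetric matrix, and define $\nu$ as in (10). With $v=\nabla R(\theta_t)$,
$$
\kappa\|v\|-2\sqrt N\,\nu/\sigma\le\mathbb E_t\langle v,E_tw_t\rangle\le\kappa\|v\|.
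$$

*Proof.* Write $\Pi\mathbf R_t=a+b$ with $a=\sigma\Pi E_t^\top v$. The vector $b$ is $\Pi$ applied to the i.i.d. variables $-\frac{\sigma^2}2\epsilon_{t,i}^\top Q\epsilon_{t,i}+\sigma_\xi\xi_{t,i}$, which have variance $\nu^2$. Thus $\mathbb E_t\|a\|=\sigma\kappa\|v\|$ and $\mathbb E_t\|b\|\le\sqrt N\nu$. Now $\sigma\langle v,E_tw_t\rangle=\langle a,w_t\rangle$, and
$$
\|a\|\ge\langle a,w_t\rangle=\|a+b\|-\langle b,w_t\rangle\ge\|a\|-2\|b\|.
$$
Take expectations. ∎

*Proof of Proposition 3(c).* Constants may depend on $N,\alpha,\sigma,\tau$. We have
$$
x_{t+1}^2-x_t^2-d=2\langle X_t,E_tw_t\rangle+w_t^\top(E_t^\top E_t-dI)w_t.
$$
The last term has conditional second moment at most $\mathbb E\|E_t^\top E_t-dI\|_F^2=N(N+1)d$. Also $\mathbb E_t\langle X_t,E_tw_t\rangle^2\le Nx_t^2$.

Here $\nabla R(\theta_t)=\pm hX_t$ and $\nu=\sigma^2\sqrt{d/2}$. Lemma 2 gives
$$
\mathbb E_t[x_{t+1}^2-x_t^2]=d\pm2\kappa x_t+\mathcal O(\sqrt d),
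$$
with a deterministic constant.

Let $T^*=\lceil(\tau+1)d/\kappa^2\rceil$. By (a), $\mathbb Ex_t^2=\mathcal O(d^2)$ for $t\le T^*$. The martingale part of $x_t^2$ therefore has second moment $\mathcal O(d^3)$ at time $T^*$. By Doob's inequality,
$$
\max_{t\le T^*}\Big|x_t^2-\sum_{j<t}(d\pm2\kappa x_j)\Big|=\mathcal O_P(d^{3/2}).
$$

Define $U_d(s)=\kappa^2x_{\lfloor sd/\kappa^2\rfloor}^2/d^2$, and let $s_d$ be $s$ rounded down to a multiple of $\kappa^2/d$. Uniformly on $[0,\tau+1]$,
$$
U_d(s)=\int_0^{s_d}\big(1\pm2\sqrt{U_d(u)}\big)\,du+o_P(1).
$$
Every subsequence has a further subsequence on which this error tends to zero almost surely, once all runs are placed on one probability space. Along it, the equation gives $\sup U_d\le C(1+\sqrt{\sup U_d})$ eventually. So the $U_d$ are bounded and uniformly close to functions with a common Lipschitz constant. By Arzelà–Ascoli they are relatively compact in the uniform norm. Each limit point is a nonnegative solution of $U'=1\pm2\sqrt U$ with $U(0)=0$.

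Such a solution has $U'(0)=1$, so it is positive just after zero. There, separation of variables gives $U=y_\pm^2$. The equality persists because the right side of the equation is locally Lipschitz on $(0,\infty)$. Hence $x_T^2/(Td)\to y_\pm(\tau)^2/\tau$ in probability. The tail bound (b) makes these ratios uniformly integrable, so they also converge in mean. ∎

*Proof of Proposition 3(d).* If $NT/d\to0$, the law follows from (a) and (14). Conversely, (13) shows that a linear reward has
$$
\frac{\mathbb Ex_T^2}{Td}\ge1-\frac1d+\frac{\kappa^2T}d.
$$
We have $\kappa^2\ge N/\pi$, directly for $N=2$ and by (F1) for $N\ge3$. So the law forces $NT/d\to0$. ∎

### C.7 Smooth landscape analysis

We replace each reward by a nearby Gaussian variable while keeping one coordinate of the perturbation unchanged. The estimate is of second-order Poincaré type (Chatterjee, 2009). We obtain it by martingale embedding, a method used by Eldan, Mikulincer and Zhai (2020) for the central limit theorem.

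*Proof of Proposition 4.* Condition on $\mathcal G_t$, and write $\theta=\theta_t$ and $\sigma_R=\sigma_R(\theta)$. On $\mathbb R^{d+1}$ define
$$
f(\epsilon,\xi)=\big(R(\theta+\sigma\epsilon)+\sigma_\xi\xi-R_\sigma(\theta)\big)/\sigma_R.
$$
Under the standard Gaussian law, $f$ has mean 0 and variance 1. Its gradient is $\Lambda$-Lipschitz, where $\Lambda=\sigma^2L/\sigma_R$. Fix a unit vector $u\in\mathbb R^d\times\{0\}$.

*A Gaussian replacement.* Let $B$ be a Brownian motion in $\mathbb R^{d+1}$. By Itô's formula,
$$
f(B_1)=\int_0^1\langle J_s,dB_s\rangle,\qquad J_s=\mathbb E[\nabla f(B_1)\mid B_s].
$$
Each $J_s$ is a $\Lambda$-Lipschitz function of $B_s$, and
$$
\varrho:=\mathbb E\langle u,J_s\rangle=\sigma\langle u,\nabla R_\sigma(\theta)\rangle/\sigma_R.
$$

Let $J_s^\perp$ be the component of $J_s$ orthogonal to $u$. Let $n_s$ be its direction, or a fixed unit vector orthogonal to $u$ when $J_s^\perp=0$. Define the deterministic number $m_s\ge0$ by
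$$
m_s^2=\mathbb E\|J_s\|^2-\varrho^2=\operatorname{Var}\langle u,J_s\rangle+\mathbb E\|J_s^\perp\|^2.
$$
Set
$$
J_s'=\varrho u+m_sn_s,\qquad f'=\int_0^1\langle J_s',dB_s\rangle,\qquad a=\langle u,B_1\rangle.
$$
By Lévy's characterization, $\big(\langle u,B_s\rangle,\int_0^s\langle n,dB\rangle\big)$ is a planar Brownian motion. Also $\int_0^1(\varrho^2+m_s^2)\,ds=\operatorname{Var}f(B_1)=1$. Hence $(a,f')$ is a centered Gaussian pair with unit variances and correlation $\varrho$.

Since $m_s\ge\mathbb E\|J_s^\perp\|$,
$$
\mathbb E\|J_s-J_s'\|^2=2m_s^2-2m_s\mathbb E\|J_s^\perp\|\le2\big(\operatorname{Var}\langle u,J_s\rangle+\operatorname{Var}\|J_s^\perp\|\big)\le4s\Lambda^2,
$$
where the last step is (F1). Itô's isometry gives $\mathbb E(f(B_1)-f')^2\le2\Lambda^2$.

*Comparing z-scores.* Collect $N$ independent copies of $(a,f(B_1),f')$ into vectors $\mathbf a,\mathbf f,\mathbf f'$. Let $w(\cdot)$ be the normalization in (2). Since $\mathbb E_t\eta_t=0$,
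$$
\langle u,\mathbb E_ts_t\rangle=h\,\mathbb E\langle\Pi\mathbf a,w(\mathbf f)\rangle.
$$
We can write $\mathbf a=\varrho\mathbf f'+\sqrt{1-\varrho^2}\,\gamma$ with $\gamma$ standard Gaussian and independent of $\mathbf f'$. Therefore
$$
\mathbb E\langle\Pi\mathbf a,w(\mathbf f')\rangle=\varrho\kappa,\qquad
\mathbb E\frac{\|\Pi\mathbf a\|^2}{\|\Pi\mathbf f'\|^2}=\varrho^2+(1-\varrho^2)\frac{N-1}{N-3}\le3.
$$
Also $\|w(\mathbf f)-w(\mathbf f')\|\le2\|\Pi(\mathbf f-\mathbf f')\|/\|\Pi\mathbf f'\|$, including when $\Pi\mathbf f=0$. By Cauchy–Schwarz,
$$
\big|\langle u,\mathbb E_ts_t\rangle-h\kappa\varrho\big|\le2h\sqrt{2N\Lambda^2}\,\sqrt3\le5\alpha\Lambda.
$$
Take the supremum over $u$. ∎

### C.8 Multi-step analysis on a quadratic landscape

*Proof of Proposition 5.* The rewards are supported on the column space of $Q$, so choose $s_t$ in that space. Here $\nabla R_\sigma(\theta)=-Q\theta$, and (10) gives $\sigma_R\ge\sigma^2\|Q\|_{\rm op}\sqrt{r_s/2}$. Since $\alpha\le\sigma/\sqrt2$, all eigenvalues of $H_t$ lie in $[0,1]$.

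Let $m_t=s_t-\mathbb E_ts_t$. By Proposition 4,
$$
\theta_{t+1}=H_t\theta_t+\eta_t+b_t+m_t,\qquad\|b_t\|\le8\alpha/\sqrt{r_s},
$$
with $b_t$ and $m_t$ in the column space of $Q$. By (12), $\mathbb E\|m_t\|^2\le h^2(\kappa^2+4)\le\frac74\alpha^2$.

Iterating gives the stated formula with $e_T=\sum_{t<T}H_{T:t+1}(b_t+m_t)$. The $b_t$ contribute at most $8\alpha T/\sqrt{r_s}$.

The coefficient of $m_t$ depends on the future, so we use summation by parts. Work in an eigenbasis of $Q$ and fix a coordinate $k$. The numbers $a_t=(H_{T:t+1})_{kk}$ satisfy $0\le a_0\le\dots\le a_{T-1}=1$. With $a_{-1}=0$ and $M_j=\sum_{t<j}m_{t,k}$,
$$
\Big|\sum_{t<T}a_tm_{t,k}\Big|=\Big|\sum_{j<T}(a_j-a_{j-1})(M_T-M_j)\Big|\le|M_T|+\max_{j\le T}|M_j|.
$$
By Doob's inequality, the second moment of this quantity is at most $9\,\mathbb EM_T^2$. Summing over $k$ gives at most $\frac{63}4\alpha^2T\le16\alpha^2T$. ∎

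### C.9 The on-manifold term

*Proof of Proposition 6.* Constants depend only on the fixed parameters. Choose $s_t$ in the column space of $Q$. The off-manifold displacement is then exactly a Gaussian walk, so
$$
\mathbb E\|\theta_T-\theta_0\|^2-\alpha^2T(d-r)/N=h^2\,\mathbb E\|PX_T\|^2.
$$

*Short times and the lower bound.* For $r\ge2$, apply Proposition 3(a) to the projected run in dimension $r$. With (14), this gives $\mathbb E\|PX_T\|^2\le CrT$ for $T\le r$. The function $y_-$ is increasing and asymptotic to $\sqrt\tau$ at zero, so $y_-(\tau)\ge c\min(1,\sqrt\tau)$. Hence
$$
\mathbb E\|PX_T\|\ge c'\sqrt{r\min(r,T)}-\kappa.
$$
This proves the lower bound for large $r$.

*A bound uniform in time.* It remains to show that $\mathbb E\|PX_T\|^2\le Cr^2$ for all $r,T\ge1$. We use an exponential drift argument in the manner of Hajek (1982).

Let $v_t=\|Q^{1/2}\theta_t\|$. We have $\|Q\theta_t\|\ge\sqrt{\lambda_-}\,v_t$ and $\mathbb E_t\|Q^{1/2}E_tw_t\|^2\le N\operatorname{Tr}Q$. Lemma 2 therefore gives
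$$
\mathbb E_tv_{t+1}^2\le v_t^2-2av_t+K,\qquad a=h\kappa\sqrt{\lambda_-},\quad K=4\alpha\nu/\sigma+\alpha^2\operatorname{Tr}Q=\mathcal O(r).
$$
If $v_t\ge K/a$, the right side is at most $v_t^2-av_t$. This forces $v_t\ge a$ and gives $\mathbb E_tv_{t+1}\le v_t-a/2$. Otherwise,
$$
\mathbb E_tv_{t+1}\le K':=\sqrt{K^2/a^2+K}=\mathcal O(r).
$$

By Proposition 1, $v_{t+1}$ differs from $\|Q^{1/2}(\theta_t+hg_t)\|$ by at most $h\sqrt{\lambda_+}\,(\chi_t+|z_t|)$. That norm is an $h\sqrt{\lambda_+}$-Lipschitz function of $g_t$. So $v_{t+1}-\mathbb E_tv_{t+1}$ is a sum of two centered, conditionally sub-Gaussian variables, with constants independent of $r$, $d$ and $t$. Hence there is $C_1>0$ such that
$$
\mathbb E_te^{\beta(v_{t+1}-\mathbb E_tv_{t+1})}\le e^{C_1\beta^2}\qquad\text{for all real }\beta.
$$

Take $\beta=a/(4C_1)$. Combining the two cases,
$$
\mathbb Ee^{\beta v_{t+1}}\le e^{-\beta a/4}\,\mathbb Ee^{\beta v_t}+e^{\beta K'+\beta a/4}.
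$$
Since $v_0=\mathcal O(\sqrt r)$, iteration gives $\sup_t\mathbb Ee^{\beta v_t}\le e^{\beta C_2r}$ for some $C_2$. Thus $\mathbb P(v_t>C_2r+x)\le e^{-\beta x}$ for $x\ge0$, and $\sup_t\mathbb Ev_t^2=\mathcal O(r^2)$. The inequality $h\|PX_T\|\le(v_T+v_0)/\sqrt{\lambda_-}$ completes the proof. ∎
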